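# Greedy Sampling with Approximate Losses Can Cause Arbitrarily Large, Recurrent Loss Spikes on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy SGD draws $R$ samples and trains on the one with the largest approximate loss. For smooth convex losses, Das et al. (2024) bound the loss of its averaged iterate, and their bound degrades only mildly with the approximation noise. We show that no such guarantee is possible for the iterates themselves, with any constant factor. Fix any $R\ge2$, any $M$, and any smooth light-tailed noise law, however small its variance. We construct a smooth convex problem on which greedy SGD, started at a minimizer with vanishing step-sizes, climbs to $M$ times the optimal loss, returns, and repeats this forever with high probability. On the same problem, the bound of Das et al. gives nearly the full $R$-fold speed-up, and greedy SGD with exact losses converges to a nearly optimal point. We also show that the mean update can equal any smooth vector field on a ball, up to scale. Finally, we give a modified rule that uses the same approximate losses and one gradient per step. It keeps the speed-up for small bounded noise, and its iterates converge.

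## 1. Introduction

Consider minimizing $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$, with minimum value $F^*$. A common way to save gradient evaluations is to inspect several samples and train on the hardest one. Exact losses are themselves costly, so the ranking is often done with cheap estimates.

Das et al. (2024) analyze this method, called **greedy SGD (GSGD)**, when the estimate is the true loss times independent noise. Their guarantee for noisy losses has the same form as their guarantee for exact losses: the *average* of the iterates quickly reaches a problem-dependent multiple of $F^*$. In practice, one usually keeps the *last* iterate. With exact losses the distinction is asymptotically harmless, because GSGD is then SGD on a convex surrogate (Kawaguchi & Lu, 2020). We ask whether the guarantee for noisy losses extends to the last iterate, at least when the noise and the step-sizes are small.

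Our **contributions** are as follows.

**(a)** In Section 5, we show that it does not.

- Theorem 5.1 constructs convex problems on which the loss of GSGD **oscillates between $(1+\epsilon)F^*$ and $MF^*$**, for arbitrary $\epsilon$ and $M$. The number of distinct samples is an absolute constant. Every approximate loss may be within, say, 1% of the truth.
- Theorem 5.3 shows that noisy GSGD has no surrogate objective in general. On convex losses, its mean update can be **any smooth vector field** on a ball, up to a positive constant.

**(b)** In Section 6, we show how to remove the problem.

- Theorem 6.1 gives a rule that sometimes skips or lengthens a step and is exactly SGD on a convex function. Its rate tends to the exact-loss rate as the range of the noise shrinks.
- Proposition 6.2 shows that changing only the selection rule cannot restore a convex surrogate, unless the rule reduces to random sampling.

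## 2. Related Work

**Selecting samples by their losses.** Kawaguchi & Lu (2020) show that training on the largest exact losses in a batch minimizes an ordered risk, which is convex for convex losses. Selecting the smallest loss also has a surrogate, possibly non-convex (Shah et al., 2020). Katharopoulos & Fleuret (2017) sample using predicted losses. The closest work is Das et al. (2024), whose algorithm, loss class and noise model we use. They point out that GSGD may fail to reach $F^*$. To our knowledge, it was not known whether its iterates converge under their noise model, or even stay within a bounded factor of $F^*$.

**Last iterates, spikes and cycles.** Ordinary SGD has last-iterate guarantees for smooth convex losses (Attia et al., 2025). Known examples of its irregular behavior use step-sizes that are not square-summable (Kong, 2026), large step-sizes (Gess & Heydecker, 2026), or non-convexity (Damian et al., 2021). Our examples use none of these.

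**Geometric tools.** Ekeland & Nirenberg (2002) characterize the 1-forms that are locally positive combinations of differentials of convex functions; see also Bryant (2015). We borrow this viewpoint. Their coefficients may be chosen freely, whereas ours are a prescribed function of the loss values. We also use Moser's (1965) deformation argument and Weinstein's (1971) normal form. That one can gain height while moving in the kernel of a non-integrable 1-form is a classical idea of Carathéodory. The main work here is to make such a path an attracting trajectory for convex losses. Section 6 uses the standard technique of exponential tilting.

## 3. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. Smooth maps, vector fields and forms are $C^\infty$. The pullback of a form $\beta$ by a map $\Theta$ is $\Theta^*\beta$. In proofs, $c$ and $C$ are positive constants that may change from line to line.

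## 4. Problem Setting

**Assumption 4.1 (Losses).** Each $f(\cdot,x)$ is convex and $L$-smooth on $\mathbb R^d$, with minimum value $0$. The function $F$ is finite, and its set of minimizers is non-empty and compact.

**Assumption 4.2 (Approximate losses).** We observe $\widetilde f(w,x)=f(w,x)e^{\mu(w)+\xi}$, where $\xi$ is drawn independently for each candidate sample. Its density $\varphi$ is $C^\infty$, $\varphi$ and each of its derivatives are bounded, and $\mathbb Ee^{|\xi|}<\infty$.

These are Assumptions 5.1–5.4 and 5.12 of Das et al., with $\xi=\sigma\zeta$ and a regularity condition on the noise. They allow Gaussian noise of any variance, as well as noise supported in an arbitrarily short interval.

### 4.1 GSGD and Its Known Guarantee

At iteration $k$, GSGD draws $R\ge2$ independent candidates $x^{(1)},\dots,x^{(R)}\sim\mathcal D$. It selects the candidate $\widehat x_k$ with the largest $\widetilde f(w_k,\cdot)$ and sets
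$$w_{k+1}=w_k-\eta_k\nabla f(w_k,\widehat x_k).$$
Step-sizes are deterministic and non-negative. We call them *standard* if $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. The *mean gradient* is $U(w)=\mathbb E[\nabla f(w,\widehat x)]$.

**Definition 4.3.** Let $\widehat F_R(w)=\mathbb E\max_jf(w,x^{(j)})$, and let $\Delta_R$ be its maximum over the minimizers of $F$. Define
$$\rho_R^*=\inf_{F(w)>0}\frac{\widehat F_R(w)}{F(w)},\qquad \rho^*_{R,\mathrm{approx}}=\inf_{F(w)>0}\frac{\mathbb Ef(w,\widehat x)}{F(w)}.$$

Das et al. omit the minimizers from these infima, which can only increase them. We always have $\rho^*_{R,\mathrm{approx}}\le\rho_R^*\le R$ and $\Delta_R\le RF^*$.

Let $D_0$ be the distance from $w_0$ to the minimizers, and let $\overline w_K=\frac1K\sum_{k<K}w_k$. For a constant step-size $\eta<1/L$, Theorem 5.14 of Das et al. gives
$$\mathbb EF(\overline w_K)\le\frac{D_0^2}{2\rho^*_{R,\mathrm{approx}}\,\eta(1-\eta L)K}+\frac{\Delta_R}{\rho^*_{R,\mathrm{approx}}(1-\eta L)}.\tag{1}$$
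Thus $\rho^*_{R,\mathrm{approx}}$ is the speed-up over the usual bound for SGD.

## 5. Approximate vs. Exact Losses for Smooth Convex Objectives

Fix $R\ge2$ and a noise law satisfying Assumption 4.2. The following is our main result.

**Theorem 5.1 (Recurrent loss spikes).** *For all $\epsilon\in(0,1)$ and $M>2$, there are a problem satisfying Assumption 4.1, a minimizer $w^*$ of $F$, and constants $C_0,T$ with the following properties.*

1. *The support size of $\mathcal D$ is an absolute constant, $F^*>0$, and $\rho^*_{R,\mathrm{approx}}\ge R/(1+\epsilon)$. In particular, $\Delta_R/\rho^*_{R,\mathrm{approx}}\le(1+\epsilon)F^*$.*
2. *Start GSGD anywhere in a fixed neighborhood of $w^*$. With probability at least $1-C_0\sum_k\eta_k^2$, every block of consecutive iterations whose step-sizes sum to at least $T$ contains iterates $w_k$ and $w_{k'}$ with*
$$F(w_k)\ge MF^*\qquad\text{and}\qquad F(w_{k'})\le(1+\epsilon)F^*.$$

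**Corollary 5.2 (The averaging in (1) is necessary).**

1. *For every standard schedule, there is a problem as in Theorem 5.1, with $L\le1$, on which GSGD started at $w^*$ satisfies*
$$\limsup_kF(w_k)\ge MF^*,\qquad\liminf_kF(w_k)\le(1+\epsilon)F^*$$
*with probability at least $1-\epsilon$. With exact losses, GSGD converges almost surely on this problem to a point of loss at most $(1+\epsilon)F^*$.*
2. *On the problem of Theorem 5.1, for $w_0=w^*$ and every sufficiently small constant step-size, there is a $K$ with $\mathbb EF(w_K)\ge MF^*/2$. Hence (1) fails for the last iterate even after multiplication by any constant depending on $R$ and the noise law.*

Both statements are proved in Appendix C. The idea is as follows. Let $y$ be the vector of per-sample losses and $P(y)$ the vector of selection probabilities. GSGD treats a change $\dot y$ as progress when $\langle P(y),\dot y\rangle<0$. With exact losses, this expression is the differential of a convex function. With noise, it is not integrable. There are then paths along which every move looks like progress, but which end with all losses multiplied by a factor larger than one. We join many such paths into a closed curve that climbs and descends. We then realize this curve on the edges of a simplex, using edges that get shorter as the loss grows.

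Our second result shows that convexity of the losses places no restriction on the local shape of the dynamics.

**Theorem 5.3 (Arbitrary mean dynamics).** *For every smooth $V:\mathbb R^d\to\mathbb R^d$, there are $\lambda>0$ and a problem on $\mathbb R^d$ satisfying Assumption 4.1, with $O(d^4)$ distinct samples, such that $-U(w)=\lambda V(w)$ whenever $\|w\|\le1$.*

The proof is in Appendix D.

**Remark 5.4.** Das et al. obtain (1) by substitution in their exact-loss proof, which treats $U$ as the gradient of a convex function. Theorem 5.3 shows that this step is unavailable. The bound itself is correct. It follows by summing the per-sample inequality
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\eta(1-\eta L)f(w_k,\widehat x_k)+2\eta\max_jf(w^*,x^{(j)}).$$

**Remark 5.5 (Mini-batches).** Theorem 5.1(2) and Theorem 5.3 also hold when the update averages the gradients of the top $s<R$ candidates; see Appendix B. This includes the top-half rule in the experiments of Das et al., under the noise model above.

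## 6. Restoring Convergence via Tilted Comparisons

Suppose the noise law is known. Let $\varphi_\pm$ be the densities proportional to $e^{\pm v}\varphi(v)$. For each candidate $j$, independently draw a pair $(\xi_j^+,\xi_j^-)$ with these marginals. Use the maximal coupling: given $\xi_j^+=v$, we have $\xi_j^-=v$ with probability $\min\{1,\varphi_-(v)/\varphi_+(v)\}$.

**Tilted GSGD choice:** Call candidate $i$ *eligible* if
$$\widetilde f(w,x^{(i)})e^{\xi_i^+}>\widetilde f(w,x^{(j)})e^{\xi_j^-}\quad\text{for all }j\ne i.$$
Let $N_k$ be the number of eligible candidates. If $N_k=0$, skip the update. Otherwise, choose an eligible candidate uniformly and take a gradient step of size $N_k\eta_k$.

**Theorem 6.1 (Tilted GSGD).** *Suppose Assumptions 4.1 and 4.2 hold. Let $b=\operatorname{ess\,sup}|\xi|\in(0,\infty]$, and put*
$$\kappa=\min\{R,\,1+16be^{8b}\},\qquad\Delta'=\min\{RF^*,\,e^{4b}\Delta_R\}.$$
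*For a constant step-size $\eta<1/(\kappa L)$,*
$$\mathbb EF(\overline w_K)\le\frac{D_0^2}{2\rho_R^*\,\eta(1-\kappa\eta L)K}+\frac{\Delta'}{\rho_R^*(1-\kappa\eta L)}.$$
*For standard step-sizes, $w_k$ converges almost surely to a point of loss at most $\Delta'/\rho_R^*$. Both statements also hold for GSGD with exact losses, with $\kappa=1$ and $\Delta'=\Delta_R$.*

The proof is in Appendix E. The exact-loss case follows from known arguments and is included for comparison. On the problem of Theorem 5.1, tilted GSGD converges to a point of loss at most $(1+\epsilon)F^*$.

We next show that the multiplier $N_k$ has no substitute among pure selection rules. A *plain rule* is a fixed measurable, possibly randomized map from the $R$ approximate losses to one selected index.

**Proposition 6.2.** *Let Assumption 4.2 hold with $\mu\equiv0$. Suppose that, on every problem satisfying Assumption 4.1, the mean gradient of a plain rule is a subgradient field of a convex function. Then the selected sample has law $\mathcal D$ whenever $\mathcal D$ has finite support and all current losses are positive.*

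The proof is in Appendix F.

## 7. Conclusion and Limitations

With arbitrarily small multiplicative errors in the losses, the worst-case asymptotic loss ratio of GSGD jumps from at most $R$ to infinity. Averaging the iterates or tilting the comparisons restores a guarantee.

Our examples are worst-case constructions. The dimension and the constants $C_0,T$ in Theorem 5.1 depend on $M$, $\epsilon$, $R$ and the noise, and we have not estimated them. We do not claim that this mechanism explains spikes observed in practice. Like Das et al., we model the approximation errors as independent, which need not hold for early exits. Tilted GSGD also requires the noise law.

## References

- Attia, A., Schliserman, M., Sherman, U., and Koren, T. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.
- Bryant, R. L. On the convex Pfaff–Darboux theorem of Ekeland and Nirenberg. arXiv:1512.07100, 2015.
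- Damian, A., Ma, T., and Lee, J. D. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.
- Das, R., Chen, X., Ieong, B., Bansal, P., and Sanghavi, S. Understanding the training speedup from sampling with approximate losses. ICML, 2024.
- Ekeland, I. and Nirenberg, L. A convex Darboux theorem. *Methods Appl. Anal.* 9, 2002.
- Gess, B. and Heydecker, D. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.
- Katharopoulos, A. and Fleuret, F. Biased importance sampling for deep neural network training. arXiv:1706.00043, 2017.
- Kawaguchi, K. and Lu, H. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. AISTATS, 2020.
- Kong, W. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074, 2026.
- Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.
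- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Shah, V., Wu, X., and Sanghavi, S. Choosing the sample with lowest loss makes SGD robust. AISTATS, 2020.
- Weinstein, A. Symplectic manifolds and their Lagrangian submanifolds. *Adv. Math.* 6, 1971.

# Appendix

## A. Standard Facts Used in the Proofs

**Fact A.1 (Borsuk–Ulam).** A continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.

**Fact A.2 (Poincaré lemma).** A smooth closed form of positive degree on a ball about $0$ is exact. If the form is $O(\|x\|^k)$, it has a smooth primitive that is $O(\|x\|^{k+1})$.

**Fact A.3 (Weinstein, 1971; local form).** Let $\omega$ be a closed non-degenerate 2-form near the origin of $\{(q,p)\}=\mathbb R^d\times\mathbb R^d$ whose pullback to $\{p=0\}$ vanishes. Then there is a local diffeomorphism $\psi$ with $\psi(q,0)=(q,0)$ and $\psi^*\omega=\sum_jdp_j\wedge dq_j$.

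**Fact A.4 (Robbins & Siegmund, 1971).** Let $X_k,Y_k\ge0$ be adapted, with $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+a_k$ for summable constants $a_k\ge0$. Then almost surely $X_k$ converges and $\sum_kY_k<\infty$.

## B. The Geometry of the Selection Probabilities

Our examples have samples $0,1,\dots,n$. Sample $0$ has identically zero loss and mass $m_0\in(0,1)$. Each other sample has mass $m=(1-m_0)/n$.

Suppose samples $1,\dots,n$ have losses $y\in(0,\infty)^n$, and put $u_i=\log y_i$. Sample $i$ is selected with probability
$$P_i(y)=m\int\varphi(v-u_i)W(H(v))\,dv,\qquad H(v)=m_0+m\sum_j\Pr(\xi\le v-u_j),$$
where $W(t)=Rt^{R-1}$. Hence $U(w)=\sum_iP_i(y)\nabla f(w,i)$ with $y_i=f(w,i)$.

Below we use only that $W$ is a polynomial with $W,W'>0$ on $(0,1)$. For the top-$s$ rule, the same formula for $U$ holds with $W(t)=\frac Rs\Pr(\mathrm{Bin}(R-1,1-t)<s)$. This gives Remark 5.5.

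The map $P$ is smooth and invariant under $y\mapsto ty$. It satisfies $P_i\ge mW(m_0)>0$, and $\overline m:=\sum_iP_i=\int_{m_0}^1W$ is constant. For $i\ne j$, we have $\partial P_i/\partial u_j=-c_{ij}$, where
$$c_{ij}=m^2\int\varphi(v-u_i)\varphi(v-u_j)W'(H(v))\,dv.$$
Scale invariance gives $\partial P_i/\partial u_i=\sum_{j\ne i}c_{ij}$. Therefore
$$\mathcal J(a,a'):=\langle a,DP(y)a'\rangle=\sum_{i<j}c_{ij}(a_i-a_j)\Big(\frac{a_i'}{y_i}-\frac{a_j'}{y_j}\Big).\tag{2}$$
The $c_{ij}$ are bounded, so $P$ is Lipschitz on $[c,\infty)^n$ for each $c>0$.

Define $G(y)=\langle P(y),y\rangle$, $Q=P/G$, and the 1-forms $\alpha=\sum_iP_i\,dy_i$ and $\beta=\alpha/G$. Since $Q(ty)=Q(y)/t$ and $\langle Q(y),y\rangle=1$, any smooth map $Y$ into $(0,\infty)^n$ and any smooth function $z$ satisfy
$$(e^zY)^*\beta=Y^*\beta+dz.\tag{3}$$

**Lemma B.1.** *Let $d\ge1$ and $n=2(d^4+d+1)$. There is a smooth map $\Theta$ from a neighborhood of the origin in $\mathbb R^d\times\mathbb R^d$ to $(0,\infty)^n$ such that*
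$$\Theta^*\beta=p\cdot dq,\qquad\nabla_q^2\Theta_i(0,0)\succ0\ \text{ for all }i,\qquad\operatorname{rank}D_q\Theta(0,0)=d.$$

*Proof.* **Step 1: A base point.** Fix $\tau>0$ with $\int\varphi(v)\varphi(v-\tau)\,dv>0$. For a large $\Lambda$, put $u_{2l-1}=l\Lambda$ and $u_{2l}=l\Lambda+\tau$ for $l\in[n/2]$. In the coordinates $a_i=\sqrt{y_i}\,b_i$, the $(i,j)$ term of (2) is
$$c_{ij}\big(b_i-e^{(u_j-u_i)/2}b_j\big)\big(b_i'-e^{-(u_j-u_i)/2}b_j'\big).$$
As $\Lambda\to\infty$, the terms joining different pairs tend to zero, because
$$\int\varphi(v)\varphi(v-t)\,dv\le2\|\varphi\|_\infty\Pr(|\xi|\ge t/2)=o(e^{-t/2}).$$
By dominated convergence, $c_{2l-1,2l}$ has a limit $c_l$. This limit is positive, since the limit of $H(v+l\Lambda)$ lies in $(0,1)$ wherever $\varphi(v)>0$.

Use the linear coordinates $s_l=c_l(b_{2l-1}-e^{\tau/2}b_{2l})$ and $t_l=b_{2l-1}-e^{-\tau/2}b_{2l}$. Then $\mathcal J$ converges to $\langle s,t'\rangle$. The form
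$$\omega(a,a'):=d\alpha(a,a')=\mathcal J(a',a)-\mathcal J(a,a')$$
converges to the non-degenerate form $\omega_\infty=\langle s',t\rangle-\langle s,t'\rangle$. On $\{t=-s\}$, the form $\omega_\infty$ vanishes and the limit of $\mathcal J$ is negative definite.

The map $A\mapsto A^*\omega_\infty$, from matrices to skew forms, is a submersion at the identity. So for large $\Lambda$, the forms $\omega$ and $\omega_\infty$ differ by a linear change of variables close to the identity. Fix such a $\Lambda$ and call the resulting loss vector $y^\circ$. At $y^\circ$, the form $\omega$ is non-degenerate, and there is an $n/2$-dimensional subspace $S'$ on which $\omega=0$ and $\mathcal J$ is symmetric and negative definite.

**Step 2: Tangent directions.** Define $X\ne0$ by $\omega(X,\cdot)=\alpha_{y^\circ}$. Choose a subspace $S\subset S'\cap\ker\alpha_{y^\circ}$ of dimension $n/2-1=d(d^3+1)$ with $X\notin S$. If $X\notin S'$, take the intersection itself. If $X\in S'$, then $S'\subset\ker\alpha_{y^\circ}$, and we take a complement of $X$ in $S'$.

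Let $e_{l,j}$, for $l\in[d^3+1]$ and $j\in[d]$, be an orthonormal basis of $S$ for the inner product $-\mathcal J/G(y^\circ)$. For a unit vector $x\in\mathbb R^{d^3+1}$, the vectors $A_j=\sum_lx_le_{l,j}$ are orthonormal. The $d^3$ numbers $(\partial_{A_i}d\beta)_{y^\circ}(A_j,A_k)$ are odd in $x$. By Fact A.1, we can choose $x$ so that they all vanish.

The vectors $X,A_1,\dots,A_d$ are independent. Hence there are $B_1,\dots,B_d\in\ker\alpha_{y^\circ}$ with $\omega(B_j,A_k)=\delta_{jk}$. Put
$$E(q,p)=y^\circ+Aq+Bp,\qquad\Omega=E^*d\beta.$$
On $\ker\alpha_{y^\circ}$ we have $d\beta=\omega/G(y^\circ)$, so $\Omega$ is non-degenerate near the origin. By the choice of $x$, its pullback $\Omega_0$ to $\{p=0\}$ is $O(\|q\|^2)$.

**Step 3: Normal form.** Regard $\Omega_0$ as a closed form in $(q,p)$. By Fact A.2, $\Omega_0=d\vartheta$ with $\vartheta=O(\|q\|^3)$. The forms $\Omega^{(t)}=\Omega-(1-t)\Omega_0$, for $t\in[0,1]$, are non-degenerate near the origin.

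Define $X_t$ by $\Omega^{(t)}(X_t,\cdot)=-\vartheta$, and let $\phi_t$ be its flow. Cartan's formula gives $\frac d{dt}\phi_t^*\Omega^{(t)}=0$. Thus $\phi_1^*\Omega=\Omega-\Omega_0$, and $\phi_1$ is the identity up to $O(\|(q,p)\|^3)$.

Apply Fact A.3 to $\Omega-\Omega_0$ to obtain $\psi$, and set $Y=E\circ\phi_1\circ\psi$. Then
$$d(Y^*\beta)=d(p\cdot dq),\qquad Y(q,0)=y^\circ+Aq+O(\|q\|^3).$$
By Fact A.2, $Y^*\beta=p\cdot dq-dz$ for a function $z$ with $z(0)=0$. By (3), $\Theta=e^zY$ satisfies $\Theta^*\beta=p\cdot dq$.

On $\{p=0\}$, the coefficient of $dq_j$ in $Y^*\beta$ is
$$\langle Q(y^\circ)+DQ(y^\circ)Aq,\,A_j\rangle+O(\|q\|^2)=\frac{\mathcal J(A_j,Aq)}{G(y^\circ)}+O(\|q\|^2)=-q_j+O(\|q\|^2).$$
Hence $z(q,0)=\frac12\|q\|^2+O(\|q\|^3)$. It follows that $D_q\Theta(0,0)=A$ and $\nabla_q^2\Theta_i(0,0)=y_i^\circ I$. ∎

## C. Proof of Theorem 5.1

Choose $m_0$ with $m_0^{R-1}\ge1/(1+\epsilon)$. Take $n$ and $\Theta$ from Lemma B.1 with $d=8$. The final problem will have a larger dimension.

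### C.1 A Closed Curve That Climbs and Descends

For a curve $y(t)$ in $(0,\infty)^n$, put $\mathcal K(t,s)=\langle Q(y(t)),y(s)-y(t)\rangle$.

**Lemma C.1.** *For each $Z>0$ there are $T_1,\delta>0$ and a smooth $T_1$-periodic curve*
$$y(t)=e^{z(t)}\Theta(q(t),p(t)),\qquad z(t)=-Z\cos(2\pi t/T_1),\qquad p=-\dot z\,\dot q/\|\dot q\|^2,$$
*with $\dot q\ne0$ and $\beta(\dot y)=0$, such that*
$$\mathcal K(t,s)\ge\delta\operatorname{dist}(s-t,T_1\mathbb Z)^2\quad\text{whenever }z(s)\ge z(t)-2\delta.\tag{4}$$
*The points $(q(t),p(t))$ lie in a compact subset of the domain of $\Theta$ that does not depend on $Z$.*

*Proof.* On a small ball $\|q\|\le2r_0$, each $\Theta_i(\cdot,0)$ is strongly convex. Since $\Theta^*\beta$ vanishes on $\{p=0\}$, we also have $\sum_iQ_i(\Theta(q,0))\nabla_q\Theta_i(q,0)=0$. Therefore
$$\mathcal K_0(q,q'):=\langle Q(\Theta(q,0)),\Theta(q',0)-\Theta(q,0)\rangle\ge c\|q'-q\|^2.$$
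For a large integer $J$, put $T_1=2\pi J^3$ and
$$q(t)=r_0\big(e^{it},e^{it/J},e^{it/J^2},e^{it/J^3}\big)\in\mathbb C^4=\mathbb R^8.$$
The quantities $\dot z,\ddot z,p,\dot p,\ddot p$ are $O(Z/J^3)$, and the derivatives of $q$ are bounded uniformly in $J$. By (3), $\beta(\dot y)=\dot z+p\cdot\dot q=0$. Moreover,
$$1+\mathcal K(t,s)=e^{z(s)-z(t)}\big\langle Q(\Theta(q(t),p(t))),\,\Theta(q(s),p(s))\big\rangle.\tag{5}$$

Suppose $|s-t|\le1$. Both $\mathcal K(t,s)$ and $\mathcal K_0(q(t),q(s))$ vanish at $s=t$, together with their first $s$-derivatives. By (5), their second $s$-derivatives differ by $O(Z/J^3)$. So $\mathcal K(t,s)\ge c(s-t)^2$ for large $J$.

Suppose $1\le|s-t|\le T_1/2$. Then $|s-t|/J^j\in[1/J,\pi]$ for some $j\in\{1,2,3\}$, so $\|q(s)-q(t)\|\ge c/J$. The inner product in (5) is at least $1+c/J^2-O(Z/J^3)$, which exceeds $1+c/(2J^2)$ for large $J$. Fix such a $J$. Then (4) holds for all sufficiently small $\delta$. ∎

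### C.2 Realizing the Curve on a Simplex

For points $v^k$ indexed modulo $N$, define
$$\theta_k(s)=\frac{\langle v^s-v^k,\,v^{k+1}-v^k\rangle}{\|v^{k+1}-v^k\|^2}.$$

**Lemma C.2.** *There are affinely independent points $v^0,\dots,v^{N-1}$ and vectors $y^0,\dots,y^{N-1}\in(0,\infty)^n$ with $\max_k\langle\mathbf 1,y^k\rangle\ge2M\min_k\langle\mathbf 1,y^k\rangle$ and the following property. For all $k$ and $\tau\in[0,1]$, the vector $\pi=P((1-\tau)y^k+\tau y^{k+1})$ satisfies*
$$a:=\langle\pi,y^k-y^{k+1}\rangle>0,\qquad\langle\pi,y^s-y^k\rangle+a\,\theta_k(s)>0\quad(s\ne k,k+1).\tag{6}$$

The first inequality will drive GSGD along each edge. The second will keep it on that edge.

*Proof.* Positive rescaling of $\pi$ does not affect (6), so we use $Q$ in place of $P$. Fix a curve from Lemma C.1. Let $h=T_1/N$ with $N$ even and large. All estimates below are as $h\to0$ with the curve fixed, uniformly in $k$ and $\tau$.

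**Step 1: The loss vectors.** Let $\gamma(t)=\frac12\partial_s^2\mathcal K(t,s)|_{s=t}$, which is at least $\delta$ by (4). Define $y_h(t)$ by replacing $p$ with $-(\dot z+2h\gamma)\dot q/\|\dot q\|^2$. Put $y^k=y_h(kh)$ and $z_k=z(kh)$.

We have $\langle\mathbf 1,y^{N/2}\rangle/\langle\mathbf 1,y^0\rangle\ge ce^{2Z}$, with $c$ independent of $Z$. We take $Z$ large enough that this ratio is at least $2M$.

The difference $y_h-y$ is $O(h)$ in $C^3$, and $\beta(\dot y_h)=-2h\gamma$. Hence the kernel of $y_h$ satisfies
$$\mathcal K_h(t,s)=\mathcal K(t,s)-2h\gamma(t)(s-t)+O(h(s-t)^2).$$
Put $t=(k+\tau)h$, so that $\pi=Q(y_h(t))+O(h^2)$. For $0<|j|\le N/2$, we obtain
$$B_j:=\langle\pi,y^{k+j}-y^k\rangle=\mathcal K(t,(k+j)h)-\gamma(t)h^2(2j+\tau^2)+O(h^3j^2).\tag{7}$$
For fixed $j$, this equals $\gamma(t)h^2j(j-2-2\tau)+O(h^3)$. In particular, $a=-B_1=\gamma(t)h^2(1+2\tau)+O(h^3)>0$. For fixed $j$ it follows that
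$$\frac{B_j}a=\frac{j(j-1)}{1+2\tau}-j+o(1)\ge\frac{j(j-4)}3-o(1).\tag{8}$$

Say that $s$ is *below* $k$ if $z_s<z_k-\delta$. If $k+j$ is not below $k$, then (4) and (7) give
$$B_j\ge h^2\big(\delta(|j|-1)^2-C|j|-Chj^2\big).$$
So there is a fixed $j_0$ such that, for small $h$,
$$B_j/a\ge1\quad\text{if }|j|>j_0\text{ and }k+j\text{ is not below }k.\tag{9}$$
In every case, $B_j/a\ge-Ch^{-2}$.

**Step 2: The points.** Put $\ell_i=\exp(-z_i/\sqrt h)$. The point $v^k$ has two groups of coordinates.

- For each $i$, it has the coordinate $\ell_i(3-|k-i|)_+$, where $|k-i|$ is the cyclic distance.
- For each $i$ such that $0$ is below $i$, it has a coordinate equal to $\ell_ih^{-4}$ if $k$ is below $i$, and equal to $\ell_ih\,1_{\{k>i\}}$ otherwise. Here $k,i\in\{0,\dots,N-1\}$.

On the step from $k$ to $k+1$, six coordinates of the first group change. Those with $i=k+1,k+2,k+3$ rise by $\ell_i$, and those with $i=k-2,k-1,k$ fall by $\ell_i$. For all six, $\ell_i=(1+o(1))\ell_k$. Their contribution to $\langle v^{k+j}-v^k,v^{k+1}-v^k\rangle$ is $6\ell_k^2(\overline\theta_j+o(1))$, uniformly in $j$, where

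| $j$ | $\le-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $6\overline\theta_j$ | $3$ | $2$ | $0$ | $-3$ | $-3$ | $0$ | $6$ | $9$ | $9$ | $6$ | $4$ | $3$ |

In the second group, coordinate $i=k$ is present whenever some index is below $k$, because $z_0$ is minimal. If present, it rises from $0$ to $\ell_kh$. It contributes $\ell_k^2h^{-3}$ if $k+j$ is below $k$, and $o(\ell_k^2)$ otherwise.

Any other coordinate $i$ of the second group changes only if $k$ or $k+1$ is below $i$. This includes the step from $N-1$ to $0$. In that case $z_i\ge z_k+\delta/2$. All these coordinates together contribute at most $Nh^{-8}e^{-\delta/\sqrt h}\ell_k^2=o(\ell_k^2)$ in absolute value.

Thus $\|v^{k+1}-v^k\|^2=(6+o(1))\ell_k^2$, and
$$\theta_k(k+j)\ge h^{-3}/7\ \text{ if }k+j\text{ is below }k,\qquad\theta_k(k+j)=\overline\theta_j+o(1)\ \text{ otherwise}.$$

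**Step 3: Verification of (6).** We need $B_j/a+\theta_k(k+j)>0$ for $j\ne0,1$. There are three cases.

- If $k+j$ is below $k$, the sum is at least $h^{-3}/7-Ch^{-2}$.
- If it is not below $k$ and $|j|>j_0$, the sum is at least $\frac12-o(1)$ by (9).
- Otherwise, (8) bounds the sum from below by $j(j-4)/3+\overline\theta_j-o(1)$. The main term equals $\frac16,\frac12,1$ for $j=2,3,4$. It is at least $\frac53-\frac12$ for $j\le-1$ or $j\ge5$.

Hence (6) holds for small $h$, which we now fix. Finally, append to $v^k$ a small multiple of the $k$-th basis vector of a new copy of $\mathbb R^N$. The points become affinely independent. The strict inequalities persist by compactness in $\tau$. ∎

### C.3 The Losses

For each $i\in[n]$, add a vertex $v^0+e_i'$, where $e_i'$ is a new orthogonal direction. Give it the loss vector with $i$-th entry $0$ and all other entries $B$. Since the entries of $P$ are bounded below, (6) also holds with $s$ ranging over these vertices when $B$ is large.

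Let $\Sigma$ be the simplex spanned by all vertices. Let $\Pi$ be the projection onto $\Sigma$, and put $\varrho(w)=\|w-\Pi w\|$. Let $\Gamma$ be the closed polygon $v^0v^1\cdots v^{N-1}$. Choose an affine map $\lambda$ from the ambient space to $\mathbb R^n$ that sends each vertex to its loss vector. Define $f(w,0)=0$ and
$$f(w,i)=\lambda_i(w)+\frac L2\varrho(w)^2+\frac{\|\nabla\lambda_i\|^2}{2L}\qquad(i\in[n]).$$
From now on, constants are independent of $L$ unless indicated.

Each loss is convex and $L$-smooth. Minimizing $\lambda_i(w)+\frac L2\|w-v\|^2$ first over $w$ and then over $v\in\Sigma$ shows that $\min_wf(w,i)=\min_\Sigma\lambda_i=0$. The function $F$ is coercive. So Assumption 4.1 holds.

Put $\overline\lambda=m\sum_i\lambda_i$. For large $B$, its minimum over $\Sigma$ is attained at a vertex $v^{\mathrm{lo}}$ of $\Gamma$. Another vertex $v^{\mathrm{hi}}$ of $\Gamma$ has $\overline\lambda(v^{\mathrm{hi}})\ge2M\overline\lambda(v^{\mathrm{lo}})>0$. The same minimization, applied to $F$, gives a minimizer $w^*$ with
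$$w^*=v^{\mathrm{lo}}+O(1/L),\qquad F^*=\overline\lambda(v^{\mathrm{lo}})+O(1/L).\tag{10}$$

If exactly one candidate differs from sample $0$, the selected loss equals that candidate's loss. Hence $\mathbb Ef(w,\widehat x)\ge Rm_0^{R-1}F(w)$ for every $w$. This proves part 1 of the theorem for large $L$.

### C.4 The Mean Dynamics

For $x\in\Gamma$, put $g(x)=\sum_iP_i(\lambda(x))\nabla\lambda_i$. Let $x(t)$ move around $\Gamma$ with velocity
$$\dot x=a\,\frac{v^{k+1}-v^k}{\|v^{k+1}-v^k\|^2}$$
on edge $k$, where $a$ is as in (6). The speed is bounded above and away from zero, so this motion has a finite period $T_0$.

Put $\nu=-g(x)-\dot x$. On edge $k$,
$$\langle\nu,v^s-v^k\rangle=-\langle\pi,y^s-y^k\rangle-a\,\theta_k(s).$$
This is zero for $s=k,k+1$, and by (6) it is at most $-c$ for every other vertex. Writing $\Pi w$ as a convex combination of vertices, we obtain
$$\langle\nu,w-x\rangle\le C\varrho(w)-c\operatorname{dist}(w,\Gamma)\quad\text{for all }w.\tag{11}$$

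Fix a compact neighborhood $\mathcal N$ of $\Gamma$ on which every $\lambda_i$ is positive. On $\mathcal N$,
$$U(w)=g_L(w)+\overline mL(w-\Pi w),\qquad g_L(w)=\sum_iP_i\big((f(w,j))_{j\in[n]}\big)\nabla\lambda_i.$$
Here $\|g_L\|\le C$. Since $P$ is Lipschitz on $[c,\infty)^n$, we also have
$$\|g_L(w)-g(x)\|\le C\big(\|w-x\|+L\varrho(w)^2+1/L\big).$$

Put $r=L^{-1/2}$. Let $w(t)$ solve $\dot w=-U(w)$ with $\operatorname{dist}(w(0),\Gamma)\le r$. Start $x(t)$ at a nearest point of $\Gamma$, and write $e=\|w-x\|$. The projection satisfies $\langle w-\Pi w,w-x\rangle\ge\varrho^2$. With (11), this gives, for almost every $t$ and as long as $e$ is below a fixed constant,
$$\begin{aligned}\tfrac12\tfrac d{dt}e^2&\le Ce\,(e+L\varrho^2+1/L)-\overline mL\varrho^2+C\varrho-c\operatorname{dist}(w,\Gamma)\\&\le Ce^2+Cr^2-c\operatorname{dist}(w,\Gamma).\end{aligned}$$
For large $L$, Grönwall's inequality and integration yield
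$$e(t)\le Cr\ \text{ on }[0,3T_0],\qquad\int_0^{3T_0}\operatorname{dist}(w(t),\Gamma)\,dt\le Cr^2.\tag{12}$$
Also, $\frac12\frac d{dt}\varrho^2\le C\varrho-\overline mL\varrho^2$. Hence $\varrho(w(t))\le re^{-\overline mLt}+C/L$, which is $O(1/L)$ on $[T_0,3T_0]$. On that interval,
$$F(w(t))=\overline\lambda(x(t))+O(r).$$

Now fix a sufficiently large $L$. By (10) and (12), we have $\operatorname{dist}(w^*,\Gamma)<r$, and every solution starting within $r$ of $\Gamma$ has these properties:

1. On $[0,3T_0]$, it stays in $\mathcal N$, at a distance from the boundary that is bounded below uniformly.
2. During $[T_0,2T_0]$, it visits a point with $F\ge\frac32MF^*$ and a point with $F\le(1+\epsilon/2)F^*$.
3. At some time in $[2T_0,3T_0]$, it is within $r/2$ of $\Gamma$.

### C.5 The Stochastic Iterates

Put $t_k=\sum_{j<k}\eta_j$ and
$$\varepsilon_k=\big(\nabla f(w_k,\widehat x_k)-U(w_k)\big)1_{\{w_k\in\mathcal N\}}.$$
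These are bounded martingale differences. Fix a small $\iota>0$. By Doob's maximal inequality, with probability at least $1-C_L\iota^{-2}\sum_k\eta_k^2$, all partial sums of $\eta_k\varepsilon_k$ have norm at most $\iota$. Take $C_0=\max\{C_L,1\}\iota^{-2}$. We may assume that every $\eta_k\le\iota$, since otherwise the theorem's probability bound is vacuous.

Work on this event. Suppose $\operatorname{dist}(w_k,\Gamma)\le r$, and let $w(\cdot)$ be the solution started at $w_k$. While the iterates remain in $\mathcal N$ and $0\le t_j-t_k\le3T_0$,
$$w_j=w_k-\sum_{l=k}^{j-1}\eta_lU(w_l)+O(\iota),\qquad w(t_j-t_k)=w_k-\sum_{l=k}^{j-1}\eta_lU(w(t_l-t_k))+O_L(\iota).$$
Since $U$ is Lipschitz on $\mathcal N$, the discrete Grönwall inequality gives $\|w_j-w(t_j-t_k)\|=O_L(\iota)$. For small $\iota$, property 1 and induction show that the iterates do remain in $\mathcal N$.

Suppose the remaining step-sizes sum to more than $3T_0$. Then every point of the solution on $[0,3T_0]$ is within $O_L(\iota)$ of a corresponding iterate. Choose $\iota$ small, depending only on the problem. Property 2 then gives an iterate with $F\ge MF^*$ and one with $F\le(1+\epsilon)F^*$. Property 3 gives a subsequent iterate within $r$ of $\Gamma$, after elapsed time between $T_0$ and $3T_0$.

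We restart the argument at that iterate, on the same event. Starting from any $w_0$ within $r$ of $\Gamma$, this divides the run into rounds of length between $T_0$ and $3T_0$. Every block of length $T=7T_0$ contains a complete round. This proves part 2. ∎

### C.6 Proof of Corollary 5.2

Multiplying all losses by a positive constant preserves the selection probabilities and all loss ratios. Its effect on the iterates is the same as multiplying the step-sizes by that constant. A small enough multiplier makes $L\le1$ and the failure probability at most $\epsilon$. The exact-loss statement follows from Theorem 6.1, since $\Delta_R/\rho_R^*\le(1+\epsilon)F^*$.

For part 2, the solution followed in the first round is deterministic. So is the index $K$ of its spike in Section C.5. Only $O(T_0/\eta)$ steps are involved, so $F(w_K)\ge MF^*$ with probability $1-O(C_0T_0\eta)$. This is at least $1/2$ for small $\eta$. ∎

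## D. Proof of Theorem 5.3

Take $\Theta$ from Lemma B.1. The map $(q,p)\mapsto(q,G(\Theta(q,p))p)$ is a local diffeomorphism fixing $\{p=0\}$. After composing $\Theta$ with its inverse, we have $\Theta^*\alpha=p\cdot dq$, and $\Theta(q,0)$ is unchanged.

Each $\Theta_i(\cdot,0)$ is strictly convex near $0$, so it has at most one critical point there. Choose $q_0$ near $0$ such that every $a_i=\nabla_q\Theta_i(q_0,0)$ is non-zero. The vectors $a_i$ span $\mathbb R^d$ and satisfy $\sum_iP_i(\Theta(q_0,0))a_i=0$. Hence
$$\max_i\langle a_i,w\rangle\ge c\|w\|\quad\text{for all }w.\tag{13}$$

For small $r>0$ and $\|w\|\le2$, put $g(w)=\Theta(q_0+rw,-r^3V(w))$. Then $g^*\alpha=-r^4V\cdot dw$, that is,
$$\sum_iP_i(g(w))\nabla g_i(w)=-r^4V(w).$$
It remains to extend each $g_i$ from the unit ball to a loss satisfying Assumption 4.1.

Let $T_i$ be the quadratic Taylor polynomial of $w\mapsto\Theta_i(q_0+rw,0)$ at $0$. Then $\nabla^2T_i\succeq cr^2I$, and $g_i-T_i=O(r^3)$ in $C^2$. Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and supported in $\|w\|<2$. For small $r$, the function $\widetilde g_i=T_i+\chi(g_i-T_i)$ is strongly convex on $\mathbb R^d$ and has a bounded Hessian.

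On the unit ball, $\nabla g_i=ra_i+O(r^2)$. So the convex hull $\mathcal C_i$ of these gradients is compact and excludes $0$. With $\widetilde g_i^{\,*}$ the convex conjugate, define
$$\widehat g_i(w)=\max_{v\in\mathcal C_i}\big(\langle v,w\rangle-\widetilde g_i^{\,*}(v)\big).$$
This function is convex and Lipschitz, and it equals $g_i$ on the unit ball. Its gradient is Lipschitz because $\widetilde g_i^{\,*}$ is strongly convex. It is unbounded below because $0\notin\mathcal C_i$.

Let $c_0>0$ be smaller than every $g_i$ on the unit ball. Let $\psi(t)$ equal $0$ for $t\le-c_0$, $(t+c_0)^2/(4c_0)$ for $|t|\le c_0$, and $t$ for $t\ge c_0$. Then $f(\cdot,i)=\psi\circ\widehat g_i$ is convex, has a Lipschitz gradient and minimum $0$, and equals $g_i$ on the unit ball.

Finally, $f(w,i)\ge\max\{0,\langle\nabla g_i(0),w\rangle\}$. By (13), $F$ is coercive for small $r$. The theorem follows with $\lambda=r^4$. ∎

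## E. Proof of Theorem 6.1

**The surrogate.** Condition on the candidates, and write $y_j=f(w,x^{(j)})$. Let $\xi_j$ be the observation noise of candidate $j$, and put $\chi_j=\xi_j+\xi_j^-$. Define
$$\Phi(y)=\frac{\mathbb E\max_jy_je^{\chi_j}}{\mathbb Ee^{\chi_1}},\qquad\Psi(w)=\mathbb E\,\Phi\big(f(w,x^{(1)}),\dots,f(w,x^{(R)})\big).$$
The function $\Psi$ is convex. We have $\max_jy_j\le\Phi(y)\le\sum_jy_j$, so $\rho_R^*F\le\widehat F_R\le\Psi\le RF$. If $b<\infty$, then $|\chi_j|\le2b$ gives $\Psi\le e^{4b}\widehat F_R$. Thus $\Psi(w^*)\le\Delta'$ at every minimizer $w^*$ of $F$.

Let $E_i$ be the event that $y_ie^{\chi_i}>y_je^{\chi_j}$ for all $j\ne i$. Reweighting by $e^{\chi_i}/\mathbb Ee^{\chi_i}$ turns the law of $(\xi_i,\xi_i^-)$ into that of $(\xi_i^+,\xi_i)$. Therefore
$$\pi_i:=\Pr(i\text{ is eligible})=\frac{\mathbb E[e^{\chi_i}1_{E_i}]}{\mathbb Ee^{\chi_i}}.$$
The events $E_i$ are disjoint, and one of them occurs almost surely unless $y=0$. So $\langle\pi,y\rangle=\Phi(y)$, and $\langle\pi,y'\rangle\le\Phi(y')$ for all $y'\ge0$.

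Let $g$ be the update direction, including the multiplier $N$. Its conditional mean is $\sum_i\pi_i\nabla f(w,x^{(i)})$. Convexity of the losses gives
$$\langle\mathbb Eg,w-w'\rangle\ge\Psi(w)-\Psi(w')\quad\text{for all }w'.\tag{14}$$

**The second moment.** Non-negative $L$-smooth functions satisfy $\|\nabla f\|^2\le2Lf$. Hence
$$\mathbb E\|g\|^2\le2L\,\mathbb E\Big[N\sum_{i\text{ eligible}}y_i\Big].$$
Given the candidates, the expectation on the right is at most $R\Phi(y)$. It also equals
$$\Phi(y)+\sum_{i<j}(y_i+y_j)\Pr(i\text{ and }j\text{ are eligible}).$$

Suppose $b<\infty$. For $i$ and $j$ both to be eligible, two things must happen.

- Both $y_ie^{\xi_i+\xi_i^+}$ and $y_je^{\xi_j+\xi_j^+}$ exceed every other $y_le^{\chi_l}$. Each reweighting has density at most $e^{4b}$. So this has probability at most $e^{8b}\Pr(E_{ij})$, where $E_{ij}$ is the event that $y_ie^{\chi_i}$ and $y_je^{\chi_j}$ exceed every other $y_le^{\chi_l}$.
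- Either $\xi_i^+\ne\xi_i^-$ or $\xi_j^+\ne\xi_j^-$. Since $\varphi_-/\varphi_+\ge e^{-4b}$, this has conditional probability at most $8b$ given the first event.

The events $E_{ij}$, for $i<j$, are disjoint, and $y_i+y_j\le2\Phi(y)$. We conclude that $\mathbb E\|g\|^2\le2\kappa L\Psi(w)$.

**Convergence.** Together with (14), this gives
$$\mathbb E[\|w_{k+1}-w'\|^2\mid w_k]\le\|w_k-w'\|^2-2\eta_k(1-\kappa L\eta_k)\Psi(w_k)+2\eta_k\Psi(w').\tag{15}$$
For the averaged bound, let $w'$ be the minimizer of $F$ nearest to $w_0$. Sum (15), and use $\Psi\ge\rho_R^*F$ and Jensen's inequality.

Now take standard step-sizes. The function $\Psi\ge F$ is coercive; let $\Psi^*$ be its minimum. For a minimizer $w'$ of $\Psi$, the last two terms of (15) equal
$$-2\eta_k(1-\kappa L\eta_k)(\Psi(w_k)-\Psi^*)+2\kappa L\eta_k^2\Psi^*.$$
Apply Fact A.4 from a large index on. Almost surely, $\liminf_k\Psi(w_k)=\Psi^*$ and $\|w_k-w'\|$ converges. This holds simultaneously for a countable dense set of minimizers $w'$, and hence for all of them. Some cluster point is therefore a minimizer of $\Psi$, and the whole sequence converges to it. The limit $w_\infty$ satisfies $\rho_R^*F(w_\infty)\le\Psi^*\le\Delta'$.

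For GSGD with exact losses, (14) and the second-moment bound hold directly with $\Psi=\widehat F_R$ and $\kappa=1$. The rest of the argument is the same. ∎

## F. Proof of Proposition 6.2

Fix a distribution $\mathcal D$ with support $[n]$. Let $P(y)$ be the law of the selected sample when the losses are $y\in(0,\infty)^n$. It is continuous in $y$, because translation of $\varphi$ is continuous in $L^1$.

On $\mathbb R^n$, take the Huber losses: $f(w,i)=w_i^2/(2c)$ for $|w_i|\le c$, and $f(w,i)=|w_i|-c/2$ otherwise. If every $y_i\ge c/2$, the mean gradient at $w=y+\frac c2\mathbf 1$ is $P(y)$. Subgradient fields are monotone and $c>0$ is arbitrary, so
$$\langle P(y')-P(y),\,y'-y\rangle\ge0\quad\text{for all }y,y'\in(0,\infty)^n.$$

Take $y'=y+t\mathbf 1+sv$, with $t>0$, $v\in\mathbb R^n$, and small $s>0$. The entries of $P$ sum to one, so $\langle P(y')-P(y),v\rangle\ge0$. Letting $s\to0$, and using that $v$ is arbitrary, gives $P(y+t\mathbf 1)=P(y)$.

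Finally, let $t\to\infty$. Given the candidates, the observed logarithms are $\log(y_{x^{(j)}}+t)+\xi_j$. Their joint law is within $o(1)$ in total variation of the law of $(\log t+\xi_j)_{j\in[R]}$, which does not depend on the candidates. Hence $P(y+t\mathbf 1)\to\mathcal D$, and so $P(y)=\mathcal D$. ∎
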